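# Diffusion Limits of Lattice Jump Processes over Exponentially Long Runs, with Application to Multimodal Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanterman showed that conditional-Gibbs and Metropolis jump processes on a one-dimensional lattice converge to diffusions, on bounded time intervals, as the spacing $\epsilon$ shrinks. We determine how long the approximation lasts. The target is a density on $\mathbb R^d$ whose logarithm is $C^2$, has bounded Hessian, and is strongly concave outside a ball; it may have many modes. The Metropolis process can be coupled to its limit so that, for every $T\ge1$, the uniform error on $[0,T]$ is $O(\epsilon\log(T/\epsilon))$, with exponential tails. The same holds for the conditional-Gibbs process after a random change of clock, whose distortion is measured with a spatial weight. A matching lower bound shows that, in these senses, convergence on $[0,T_\epsilon]$ holds if and only if $\epsilon\log T_\epsilon\to0$.

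## 1. Introduction

This paper grew out of a question left by Theorems 6 and 7 of Lanterman (2004). Those theorems identify the diffusion limits of two lattice samplers. Their conclusion, weak convergence in the Skorohod topology, describes a run of fixed length. A sampler, however, is run for a long time, and the finer the lattice, the longer we would like to trust the diffusion as a description of the whole run. How long can we trust it?

We answer this in every dimension, for densities $\pi\propto e^E$ such that $E$ is $C^2$, has bounded Hessian, and is strongly concave outside a ball. No condition is placed on the number of modes or on the barriers between them.

Our first goal is an error bound valid on the whole half-line. A single coupling keeps the Metropolis process within $O(\epsilon\log(T/\epsilon))$ of its limit up to time $T$, for every $T\ge 1$ (Theorem 5). The conditional-Gibbs process obeys the same bound in a weighted Skorohod-type distance (Theorem 6).

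Our second goal is to show that no coupling does better until the error reaches order one (Theorem 7). The limit theorems therefore survive exactly on runs of length $e^{o(1/\epsilon)}$.

### 1.1. A Simple Example of the Trouble with Long Runs

Take $E(x)=-x^2/2+\log\cosh 2x$, a mixture of two Gaussians. Since $E''(0)=3$, two nearby Langevin paths driven by the same noise separate exponentially while they linger between the modes. A long run contains many such episodes. Gronwall's inequality accounts for them with a factor $e^{CT}$, which limits its guarantees to $T=O(\log(1/\epsilon))$. To reach exponentially long runs, we will give up the common noise.

### 1.2. Two Kinds of Coupling

The first kind of coupling joins two diffusions with different starting points. Section 4 constructs one under which the *entire paths* approach each other exponentially fast, *with probability one*, even in the example above. This is the main step.

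The second kind joins a jump process and a diffusion with the same starting point, over a bounded block of time. Section 5 obtains it by the method of Kurtz (1978).

Section 6 combines them. In each block the second coupling creates a small error, while the first halves the error inherited from the past.

## 2. A Formal Definition of the Samplers

Let $\pi\propto e^E$ be a probability density on $\mathbb R^d$, let $\mathcal D=\{\pm e_1,\dots,\pm e_d\}$, and let $0<\epsilon\le1/3$.

**DEFINITION 1.** The energy $E$ is *admissible* if $E\in C^2$, $\nabla^2E$ is bounded, and $\nabla^2E\le -mI$ outside some ball, for some $m>0$.

Except in Section 6.4, $E$ is admissible. Consequently $|\nabla E(x)|\le C(1+|x|)$, and both $E(x)$ and $x\cdot\nabla E(x)$ are at most $C-c|x|^2$.

**DEFINITION 2.** The *conditional-Gibbs process* $G^\epsilon$ jumps from $x$ to $x+\epsilon e$, for $e\in\mathcal D$, at rate $\epsilon^{-2}\pi(x+\epsilon e)$. Its associated diffusion is
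$$dG=2\nabla\pi(G)\,dt+\sqrt{2\pi(G)}\,dW. \tag{1}$$

**DEFINITION 3.** Let $\gamma:\mathbb R\to(0,\infty)$ be nondecreasing and locally Lipschitz, with $\gamma(0)=1$ and $\gamma(s)=e^s\gamma(-s)$. The *balanced process* $X^\epsilon$ jumps from $x$ to $x+\epsilon e$ at rate
$$q_e(x)=\frac1{2\epsilon^2}\,\gamma\big(E(x+\epsilon e)-E(x)\big).$$
Its associated diffusion is
$$dX=b(X)\,dt+dW,\qquad b=\tfrac12\nabla E. \tag{2}$$
The *Metropolis process* is the case $\gamma(s)=\min(1,e^s)$.

For $d=1$, the conditional-Gibbs and Metropolis processes are those of Lanterman's two theorems. All these processes are reversible with respect to $\pi$, restricted to the lattice in the case of the jump processes.

**DEFINITION 4.** A *clock* is an absolutely continuous increasing bijection $\lambda$ of $[0,\infty)$. For paths $x,y$, put
$$\Delta_T(x,y,\lambda)=\sup_{t\le T}|x(t)-y(\lambda(t))|+\operatorname*{ess\,sup}_{t\le T}\frac{|\log\lambda'(t)|}{1+|x(t)|+|y(\lambda(t))|}.$$

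For the identity clock this is the uniform distance. Without the denominator it is the usual Skorohod cost of the clock.

Unless another starting point is named, processes start at a fixed $x_0$. Positive constants $c,C$ may depend on $d,E,\gamma,x_0$, but never on $\epsilon$ or $T$.

## 3. Background on Stochastic Processes

### 3.1. Context

Gelfand and Mitter (1991) established Langevin limits for Metropolis and heat-bath samplers. Balancing functions were developed by Zanella (2020). Choi (2019) and Livingstone et al. (2025) proved Langevin limits for families of continuous-time samplers, the latter under a bounded-Hessian assumption. These are weak convergence theorems, and so concern bounded time intervals.

Kurtz (1978) gave pathwise approximations of jump processes, with constants exponential in $T$. The closest earlier work known to us is Prodhomme (2020), who concatenated Kurtz's couplings to reach exponentially long times for density-dependent chains near a stable equilibrium. We borrow that concatenation. In his setting the drift itself removes old errors, whereas our processes keep crossing regions where the drift amplifies them.

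Without global concavity, Eberle (2011) proved contraction in the Wasserstein distance $W_1$, and Monmarché (2023) proved it in $W_p$ at high temperature. See Monmarché (2026) and arXiv:2612.47142 for recent work on Wasserstein contraction without global dissipativity. Contraction of the laws at a given time does not suffice here, because we must also control the paths in between.

### 3.2. Couplings

**THEOREM 1.** (Komlós et al. (1975); Ch. 7, Cor. 5.3, Ethier and Kurtz (1986)) *A unit Poisson process $N$ and a Brownian motion $W$ can be coupled so that, for all $S\ge1$ and $u\ge0$,*
$$\mathbb P\Big(\sup_{t\le S}|N(t)-t-W(t)|>C\log S+u\Big)\le Ce^{-cu}.$$

**THEOREM 2.** (Strassen (1965)) *Let $\mu,\nu$ be probability measures on a complete separable metric space. If $\mu(A)\le\nu\{\operatorname{dist}(\cdot,A)\le r\}$ for every closed $A$, then some coupling has distance at most $r$ almost surely.*

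For a continuous cost bounded below, optimal couplings can be chosen measurably in the marginals (Cor. 5.22, Villani (2009)).

We also need a Brownian modulus of continuity. For each $C_0$ there is a $C$ such that, if $L\ge\log(1/\epsilon)$, then outside an event of probability $Ce^{-L}$,
$$|W(t)-W(s)|\le C\sqrt{L(|t-s|+\epsilon^2)}\qquad\text{for all }s,t\le C_0e^{2L}. \tag{3}$$
This is a union bound over pairs of points, and over cells, of the grid $\epsilon^2\mathbb Z$.

### 3.3. Isoperimetry

For a path $h$ starting at zero, write $|h|_H^2=\int|\dot h|^2dt$. Let $\Phi$ be the standard normal distribution function.

**THEOREM 3.** (Borell (1975); Sudakov and Tsirelson (1974)) *Let $\mathsf W$ be Wiener measure. If Borel sets satisfy $A'\supset A+\{|h|_H\le r\}$, then $\Phi^{-1}(\mathsf W(A'))\ge\Phi^{-1}(\mathsf W(A))+r$.*

On a metric space with a probability measure $\mu$, define
$$|\nabla F|(x)=\limsup_{y\to x}\frac{|F(y)-F(x)|}{\operatorname{dist}(x,y)},\qquad \mu^+(A)=\liminf_{r\downarrow0}\frac{\mu(\{\operatorname{dist}(\cdot,A)<r\}\setminus A)}{r}.$$
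The co-area inequality (Bobkov and Houdré, 1997) states that $\int\mu^+(F>t)\,dt\le\int|\nabla F|\,d\mu$ for Lipschitz $F$.

**DEFINITION 5.** Put $I(p)=q\sqrt{\log(2/q)}$, where $q=\min(p,1-p)$. We call $a$ an *isoperimetric constant* for $\mu$ if $I(\mu(A))\le a\,\mu^+(A)$ for all Borel $A$.

We use the norm $\|M\|_\psi=\inf\{s>0:\mathbb Ee^{M^2/s^2}\le2\}$, which conditional expectations do not increase. Put $\kappa(p)=(\log(1+1/p))^{-1/2}$, so that $\kappa(p)\downarrow0$ as $p\downarrow0$.

**LEMMA 1.**

(a) *If a Borel map $\Psi$ satisfies $\operatorname{dist}(\Psi(w+h),\Psi(w))\le a|h|_H$, then the image of Wiener measure has isoperimetric constant $Ca$, with $C$ universal.*

(b) *If $\mu_0$ has constant $a$ and $D^{-1}\mu_0\le\mu\le D\mu_0$, then $\mu$ has constant $D^2a$.*

(c) *If $\mu$ has constant $a$ and $F$ is bounded and Lipschitz, then*
$$|\operatorname{Cov}_\mu(F,M)|\le2a\|M\|_\psi\int|\nabla F|\,d\mu.$$

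(d) *If $|M|\le B$, then $\|M\|_\psi\le B\,\kappa(\mathbb E|M|/B)$.*

*Proof.* Part (a) follows from Theorem 3 and the bound $\Phi'\circ\Phi^{-1}\ge cI$. For (b), note that $\mu^+\ge D^{-1}\mu_0^+$ and $I(\mu(A))\le DI(\mu_0(A))$.

Jensen's inequality gives $\mathbb E[|M|;A]\le\|M\|_\psi\,\mu(A)\sqrt{\log(2/\mu(A))}$. Apply this to $M-\mathbb EM$ and to the less probable of $A$ and $A^c$. It yields $|\operatorname{Cov}(1_A,M)|\le2\|M\|_\psi I(\mu(A))$. Integrating over $A=\{F>t\}$ and using the co-area inequality proves (c).

Part (d) follows from the convexity bound $e^{M^2/s^2}-1\le(|M|/B)(e^{B^2/s^2}-1)$. ∎

## 4. Coupling Two Diffusions

Write $\mathbb P_x,\mathbb E_x$ for the diffusion (2) started at $x$.

### 4.1. A Concave Reference Energy

There is an $E_0\in C^2$ that equals $E$ outside a ball and satisfies $\nabla^2E_0\le-(m/2)I$ everywhere. To construct it, take $Q(x)=-C-m|x|^2/4$, with $C$ so large that $E-Q>1$ on the ball of Definition 1. Take a smooth convex $\Theta$ with $\Theta(s)=|s|$ for $|s|\ge1$, and set
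$$E_0=\tfrac12\big(E+Q-\Theta(E-Q)\big).$$
Far from the origin $E-Q<-1$, so $E_0=E$. Moreover,
$$\nabla^2E_0\le\tfrac12(1-\Theta')\nabla^2E+\tfrac12(1+\Theta')\nabla^2Q,$$
and $\Theta'(E-Q)=1$ on the ball. This proves the claim.

Put $b_0=\frac12\nabla E_0$, $\alpha=m/4$ and $\phi=\frac12(E-E_0)$. Then $\nabla b_0\le-\alpha I$, $\phi\in C^2_c$, and $b=b_0+\nabla\phi$.

Write a path from $x$ to $z$ on $[0,t]$ as $\ell_z+\beta$, where $\ell_z$ is linear and $\beta$ vanishes at both ends. Let $\mathsf B$ be the Brownian bridge law and $\mathfrak g_t$ the Brownian density. By Girsanov's theorem and Itô's formula, the joint law of $(X_t,\beta)$ under $\mathbb P_x$ is
$$\mathfrak g_t(z-x)\exp\Big(\frac{E(z)-E(x)}2-\int_0^tV(\ell_z+\beta)\,ds\Big)\,dz\,\mathsf B(d\beta), \tag{4}$$
where $V=\frac18|\nabla E|^2+\frac14\Delta E$ is continuous and bounded below. In particular, the transition density $p_t(x,z)$ is continuous and positive, and $h_t(x,z)=p_t(x,z)/\pi(z)$ is symmetric.

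**LEMMA 2.** *Let $\mathcal B$ be a closed ball. Then $\sup_{x\in\mathcal B}\|p_t(x,\cdot)-\pi\|_{L^1}\to0$ as $t\to\infty$. The laws $p_t(x,z)dz$, for $x\in\mathcal B$ and $t>0$, have a common isoperimetric constant.*

*Proof.* A bounded perturbation of a strongly log-concave density has a spectral gap (Props. 4.2.7 and 4.8.1, Bakry et al. (2014)). Hence, for $t\ge1$,
$$\|h_t(x,\cdot)-1\|_{L^2(\pi)}\le e^{-c(t-1)}h_2(x,x)^{1/2}.$$
This proves the first claim. Since $h_{2t}(x,z)-1=\langle h_t(x,\cdot)-1,h_t(z,\cdot)-1\rangle_\pi$, it also shows that $h_t\to1$ uniformly on $\mathcal B^2$.

Enlarge $\mathcal B$ to contain the support of $\phi$. Let $p_t^0$ be the transition density for the drift $b_0$. For some $D$,
$$D^{-1}p_t^0(z,x)\le p_t(z,x)\le Dp_t^0(z,x),\qquad z,x\in\mathcal B,\ t>0. \tag{5}$$
For large $t$ this follows from the preceding paragraph, applied to $E$ and to $E_0$. For bounded $t$ it follows from (4), since replacing $E$ by $E_0$ changes $E$ and $V$ by bounded functions.

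Started from $z\notin\mathcal B$, the two diffusions agree until they hit $\mathcal B$. The strong Markov property therefore extends (5) to all $z\in\mathbb R^d$ and $x\in\mathcal B$. By reversibility and the boundedness of $E-E_0$, the ratio $p_t(x,z)/p_t^0(x,z)$ is then bounded above and away from zero for the same $x,z,t$.

For the drift $b_0$, shifting the noise by $h$ moves the time-$t$ position by at most
$$\int_0^te^{-\alpha(t-s)}|\dot h|\,ds\le(2\alpha)^{-1/2}|h|_H.$$
Lemma 1(a,b) completes the proof. ∎

### 4.2. From Functionals of the Path to Functions of the Endpoint

For $\tau,K\ge1$, give $\mathcal C_\tau=C([0,\tau],\mathbb R^d)$ the norm
$$\|w\|_K=\max\{\|w\|_\infty/K,\ |w(\tau)|\}.$$
When $K$ is large, moving a path costs little unless its endpoint moves. Denote the corresponding slope by $|\nabla F|_K$. For bounded Lipschitz $F$ on $\mathcal C_\tau$, write
$$\mathcal S=\mathbb E_x|\nabla F|_K.$$

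Since $b$ is Lipschitz, Gronwall's inequality and Lemma 1(a) give $\mathbb P_x$ an isoperimetric constant $a_\tau$ on $\mathcal C_\tau$, independent of $x$ and $K$. If $\mathbb E_xF=0$, Lemma 1(c,d) with $M=\operatorname{sign}(F)1_A$ gives
$$\mathbb E_x[|F|;A]\le2a_\tau\kappa(\mathbb P_x(A))\,\mathcal S,\qquad \mathbb E_x|F|\le3a_\tau\mathcal S. \tag{6}$$

The constant $a_\tau$ grows with $\tau$. The next lemma lets us use the time-independent constant of Lemma 2 in its place.

**LEMMA 3.** *Fix a closed ball $\mathcal B$, $\tau\ge1$ and $\eta>0$. For all sufficiently large $K$ the following holds. If $x\in\mathcal B$, and $F$ is bounded and Lipschitz with $\mathbb E_xF=0$, then some bounded Lipschitz $f:\mathbb R^d\to\mathbb R$ satisfies*
$$\mathbb E_x|\nabla f|(X_\tau)\le4\mathcal S,\qquad \mathbb E_x|F-f(X_\tau)|\le\eta\,\mathcal S.$$

*Proof.* Fix $p\in(0,1/4]$. Constants in this proof may depend on $\mathcal B,\tau,p$, but not on $x,F,K$. Choose $\rho\ge6a_\tau$ with $\mathbb P_x(|X_\tau|>\rho)\le p$ for all $x\in\mathcal B$. Below, $|z|\le3\rho$.

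Let $k(z,\beta)$ be the conditional density of $\beta$ given $X_\tau=z$, relative to $\mathsf B$. By (4), $k$ is bounded above, and it is bounded away from zero on bounded sets of $\beta$. Both bounds are uniform in $x$ and $z$. Choose $r$ so that $\int_{\|\beta\|_\infty>r}k\,d\mathsf B\le p$ for all these $x,z$.

Take a Lipschitz $\tilde V$ with $|\tilde V-V|\le1/(8\tau)$ on a ball containing all the paths $\ell_z+\beta$ with $\|\beta\|_\infty\le r$. Let $\tilde k(z,\cdot)$ be the probability density proportional to
$$1_{\{\|\beta\|_\infty\le r\}}\exp\Big(-\int_0^\tau\tilde V(\ell_z+\beta)\,ds\Big).$$
Then $\tilde k\le e^{1/4}(1-p)^{-1}k\le2k$, and $\tilde k$ is $C$-Lipschitz in $z$. Define
$$g(z)=\int F(\ell_z+\beta)\,\tilde k(z,\beta)\,d\mathsf B,\qquad \Gamma(z)=\int|\nabla F|_K(\ell_z+\beta)\,k(z,\beta)\,d\mathsf B.$$

We use the rotation argument of Maurey and Pisier (Pisier, 1986). Join independent bridges $\beta,\beta'$ by the quarter circle $\beta\cos s+\beta'\sin s$, each point of which has law $\mathsf B$. If both bridges have supremum norm at most $r$, the curve stays within supremum norm $2r$. Its speed in $\|\cdot\|_K$ is then at most $2r/K$, because bridges vanish at $\tau$. Hence
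$$\iint_{\|\beta\|_\infty,\|\beta'\|_\infty\le r}|F(\ell_z+\beta)-F(\ell_z+\beta')|\,d\mathsf B\,d\mathsf B\le\frac{4r}K\int_{\|\beta\|_\infty\le2r}|\nabla F|_K(\ell_z+\beta)\,d\mathsf B.$$
The bounds on $k$ and $\tilde k$ turn this into
$$\int_{\|\beta\|_\infty\le r}|F(\ell_z+\beta)-g(z)|\,d\mathsf B\le C\,\Gamma(z)/K. \tag{7}$$

Next,
$$\begin{aligned}g(z')-g(z)={}&\int[F(\ell_{z'}+\beta)-F(\ell_z+\beta)]\,\tilde k(z',\beta)\,d\mathsf B\\&+\int[F(\ell_z+\beta)-g(z)]\,[\tilde k(z',\beta)-\tilde k(z,\beta)]\,d\mathsf B.\end{aligned}$$
Since $\|\ell_{z'}-\ell_z\|_K=|z'-z|$, the function $g$ is Lipschitz. The reverse Fatou lemma and (7) give $|\nabla g|\le(2+C/K)\Gamma$. Also $|g(z)|\le2\,\mathbb E_x[\,|F|\mid X_\tau=z]$.

Put $f=\chi g$, where $0\le\chi\le1$ is $1/\rho$-Lipschitz, equals $1$ on $|z|\le\rho$, and vanishes on $|z|\ge2\rho$. By (6),
$$\mathbb E_x|\nabla f|(X_\tau)\le(2+C/K+6a_\tau/\rho)\,\mathcal S\le4\mathcal S$$
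for large $K$.

The event $\Omega_0=\{|X_\tau|\le\rho,\ \|\beta\|_\infty\le r\}$ has probability at least $1-2p$. Using (7) on $\Omega_0$ and (6) off it,
$$\begin{aligned}\mathbb E_x|F-f(X_\tau)|&\le C\mathcal S/K+\mathbb E_x[|F|;\Omega_0^c]+2\,\mathbb E_x[|F|;|X_\tau|>\rho]+2p\,\mathbb E_x|F|\\&\le\big(C/K+6a_\tau\kappa(2p)+6a_\tau p\big)\mathcal S.\end{aligned}$$
Choose $p$ small, and then $K$ large. ∎

### 4.3. Moving the Starting Point

Put $\theta=(1+e^{-\alpha})/2\in(1/2,1)$.

**LEMMA 4.** *There are a radius $R$ and two pairs $(\tau,K)$, with $\tau$ an integer, such that*
$$\limsup_{\delta\downarrow0}\delta^{-1}|\mathbb E_{x+\delta e}F-\mathbb E_xF|\le\theta\,\mathbb E_x|\nabla F|_K \tag{8}$$
*for all unit vectors $e$ and bounded Lipschitz $F$ on $\mathcal C_\tau$. The first pair works for $|x|\ge R$, and the second for $|x|\le R+2$.*

*Proof.* We may assume $\mathbb E_xF=0$.

*Step 1: a derivative bound.* We use a Girsanov variation in the manner of Bismut (1984). Solve $\dot v=\nabla b_0(X_t)v$ with $v_0=e$, so that $|v_t|\le e^{-\alpha t}$. The process $X+\delta v$ solves (2) from $x+\delta e$, with driving path $W-\delta\int u^\delta dt$, where
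$$u^\delta=\delta^{-1}[b(X+\delta v)-b(X)]-\nabla b_0(X)v.$$
The processes $u^\delta$ are adapted and uniformly bounded, and they converge to $\nabla^2\phi(X)v$.

Thus $\mathbb E_{x+\delta e}F=\mathbb E_x[F(X+\delta v)\mathcal E_\delta]$, where $\mathcal E_\delta$ is the stochastic exponential of $\delta\int u^\delta\cdot dW$ at time $\tau$. In $L^2$,
$$\frac{\mathcal E_\delta-1}{\delta}\longrightarrow M=\int_0^\tau(\nabla^2\phi(X_t)v_t)\cdot dW_t.$$
The left side of (8) is therefore at most
$$\max(1/K,e^{-\alpha\tau})\,\mathcal S+|\mathbb E_x[FM]|. \tag{9}$$
Since $W$ is a function of $X$, we may regard $M$ as a random variable on $\mathcal C_\tau$.

*Step 2: bounded approximations of $M$.* Given $\eta>0$, define $M'=M'_\tau$ by replacing $\phi$ with some $\tilde\phi\in C_c^\infty$. The quadratic variation of $M-M'$ is at most $\|\nabla^2\phi-\nabla^2\tilde\phi\|_\infty^2/(2\alpha)$. So we can choose $\tilde\phi$ to make $\|M-M'\|_\psi\le\eta$ for all $x,e,\tau$.

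Itô's formula gives
$$M'_\tau=\nabla\tilde\phi(X_\tau)\cdot v_\tau-\nabla\tilde\phi(x)\cdot e-\int_0^\tau J(X_t)\cdot v_t\,dt,$$
where $J$ is continuous and vanishes off $\operatorname{supp}\tilde\phi$. Hence, for some $B=B(\eta)$ independent of $x,e,\tau$,
$$|M'_\tau|\le B,\qquad |M'_\tau-M'_s|\le Be^{-\alpha s}\quad(s\le\tau). \tag{10}$$
Moreover, $M'=0$ if the path avoids $\operatorname{supp}\tilde\phi$.

*Step 3: distant starting points.* Take $\tau=1$ and $K=e^\alpha$. Let $p(x)$ be the probability of meeting $\operatorname{supp}\tilde\phi$ by time $1$. On that event, Gronwall's inequality run backward gives $|x|\le C(1+\sup_{t\le1}|W_t|)$. Thus $p(x)\to0$ as $|x|\to\infty$. By Lemma 1(c,d),
$$|\mathbb E_x[FM]|\le2a_1\big(\eta+B\kappa(p(x))\big)\mathcal S.$$
Choose $\eta$ small, and then $R$ large, so that this is at most $(\theta-e^{-\alpha})\mathcal S$ for $|x|\ge R$. With (9), this proves (8).

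*Step 4: nearby starting points.* Let $a$ be the constant of Lemma 2 for $\mathcal B=\{|x|\le R+2\}$. Apply Step 2 with $\eta=1/(200a)$. Since $\mathbb E_xM'_s=0$, the Markov property and (10) give
$$\mathbb E_x\big|\mathbb E_x[M'_\tau\mid X_\tau]\big|\le Be^{-\alpha s}+B\,\mathbb E_x\|p_{\tau-s}(X_s,\cdot)-\pi\|_{L^1}.$$
For fixed $s$, the laws of $X_s$ with $x\in\mathcal B$ are tight. By Lemma 2, the left side therefore tends to zero as $\tau\to\infty$, uniformly in $x\in\mathcal B$ and $e$. By Lemma 1(d), we can fix an integer $\tau$ with
$$e^{-\alpha\tau}\le1/4,\qquad \|\mathbb E_x[M\mid X_\tau]\|_\psi\le2\eta.$$

With $\tau$ now fixed, use Step 2 again. It gives a centered $M''$, bounded by some $B''$, with $\|M-M''\|_\psi\le\min\{\eta,1/(32a_\tau)\}$. In particular, $\|\mathbb E_x[M''\mid X_\tau]\|_\psi\le3\eta$.

Take $K\ge4$ and $f$ from Lemma 3, with tolerance $1/(16B'')$. Apply Lemma 1(c), first on $\mathcal C_\tau$ and then on $\mathbb R^d$:
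$$\begin{aligned}|\mathbb E_x[FM]|&\le|\mathbb E_x[F(M-M'')]|+B''\,\mathbb E_x|F-f(X_\tau)|+\big|\mathbb E_x\big[f(X_\tau)\,\mathbb E_x[M''\mid X_\tau]\big]\big|\\&\le\big(\tfrac1{16}+\tfrac1{16}+2a\cdot3\eta\cdot4\big)\mathcal S\le\tfrac14\mathcal S.\end{aligned}$$
So (9) is at most $\mathcal S/2\le\theta\mathcal S$. ∎

### 4.4. Almost Sure Contraction of Entire Paths

**THEOREM 4.** *Let $E$ be admissible. There are couplings $(X,Y)$ of $\mathbb P_x$ and $\mathbb P_y$, measurable in $(x,y)$, such that almost surely*
$$|X_t-Y_t|\le Ce^{-ct}|x-y|\qquad\text{for all }t\ge0.$$
*The constants are deterministic and depend only on $E$.*

*Proof.* First let $0<|x-y|\le1$. The segment from $x$ to $y$ lies in one of the two regions of Lemma 4, according to whether $|x|\ge R+1$. Use the corresponding pair $(\tau,K)$, and put $e=(y-x)/|y-x|$.

We integrate (8), following the idea of Kuwada's (2010) duality. Let $A\subset\mathcal C_\tau$ be closed and nonempty. Let $\varphi$ be smooth and nonincreasing, with $\varphi=1$ on $(-\infty,0]$ and $\varphi=0$ on $[\delta_0,\infty)$. Set
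$$U_s=\operatorname{dist}_K(\cdot,A)-\theta s,\qquad j(s)=\mathbb E_{x+se}\,\varphi(U_s).$$
The function $j$ is Lipschitz. Varying $s$ in the integrand contributes $\theta\,\mathbb E_{x+se}|\varphi'(U_s)|$ to its right derivative. Since $|\nabla\varphi(U_s)|_K\le|\varphi'(U_s)|$, inequality (8) shows that varying the starting point subtracts at most that amount. So $j$ is nondecreasing on $[0,|x-y|]$. Letting $\delta_0\downarrow0$,
$$\mathbb P_x(A)\le\mathbb P_y\{\operatorname{dist}_K(\cdot,A)\le\theta|x-y|\}.$$

Theorem 2 now gives a coupling with
$$|X_\tau-Y_\tau|\le\theta|x-y|,\qquad \sup_{t\le\tau}|X_t-Y_t|\le K|x-y|.$$
It can be selected measurably, by minimizing the continuous cost $\min\{1,(\|w-w'\|_K-\theta|w(0)-w'(0)|)_+\}$, whose optimal value is zero.

Repeat the construction from $(X_\tau,Y_\tau)$, using identical paths if the two points coincide. Given the earlier blocks, each new block has the correct marginal laws, so both concatenated processes solve (2). After $n$ blocks the distance is at most $\theta^n|x-y|$. The block lengths take only two values, which proves the theorem when $|x-y|\le1$.

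In general, divide the segment into pieces of length at most one and glue the couplings. ∎

## 5. Coupling a Jump Process to a Diffusion

### 5.1. Confinement

**LEMMA 5.** *There is a $\Lambda$ such that, for $T\ge1$ and $L\ge\log(T/\epsilon)$, each of $X^\epsilon$ and $X$ leaves $\{|x|\le\Lambda\sqrt L\}$ by time $T$ with probability at most $e^{-L}$. In particular, $X^\epsilon$ does not explode.*

*Proof.* Kill $X^\epsilon$ when it leaves the ball of radius $r\ge|x_0|+1$. By detailed balance, the killed process is at $y$ at time $t$ with probability at most $\pi(y)/\pi(x_0)$. Also
$$\pi(y)q_e(y)\le\epsilon^{-2}\max\{\pi(y),\pi(y+\epsilon e)\}.$$
Summing over the edges that leave the ball bounds the exit probability by $CT\epsilon^{-2}(r/\epsilon)^de^{-cr^2}$.

For small $c$, the generator of $X$ applied to $e^{c|x|^2}$ is bounded above. Optional stopping bounds the exit probability of $X$ by $CTe^{-cr^2}$. Take $r=\Lambda\sqrt L$ with $\Lambda$ large. ∎

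### 5.2. A Single Block of Time

**LEMMA 6.** *Fix $\tau\ge1$. For each $\epsilon$ and each common starting point $x$, there is a coupling such that*
$$\mathbb P\Big(\sup_{t\le\tau}|X^\epsilon_t-X_t|>C\epsilon L,\ \ \sup_{t\le\tau}|X_t^\epsilon|\le\Lambda\sqrt L\Big)\le Ce^{-L}$$
*whenever $\log(1/\epsilon)\le L\le c_0\epsilon^{-2}$. The positive constants $c_0,C$ may depend on $\tau$, but not on $x$.*

*Proof.* Let $s_e(y)$ be $E(y+\epsilon e)-E(y)$, truncated to $[-1,1]$, and put $r_e=\gamma(s_e)/2$. Then $c\le r_e\le C$, the function $r_e$ is $C\epsilon$-Lipschitz, and $|r_e(y)-\frac12|\le C\epsilon(1+|y|)$.

If $c_0$ is small, the truncation is inactive on $|y|\le\Lambda\sqrt L$. On that ball $q_e=\epsilon^{-2}r_e$ and
$$\epsilon^{-1}\sum_ee\,r_e(y)=b(y)+O(\epsilon L). \tag{11}$$
Here we used $s_e=\epsilon e\cdot\nabla E+O(\epsilon^2)$ and $\gamma(s)-\gamma(-s)=(e^s-1)\gamma(-s)=s+O(s^2)$.

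Take independent Brownian motions $B_e$, $e\in\mathcal D$. Starting from $x$, solve
$$dX=b(X)\,dt+\sum_e\frac{e}{\sqrt2}\,dB_e,\qquad dY=b(Y)\,dt+\sum_ee\sqrt{r_e(Y)}\,dB_e.$$
By Knight's theorem on orthogonal martingales,
$$\int_0^t\sqrt{r_e(Y)}\,dB_e=W_e\Big(\int_0^tr_e(Y)\,ds\Big)$$
for independent Brownian motions $W_e$. Use Theorem 1 to attach independent unit Poisson processes $N_e$ to the Brownian motions $\epsilon^{-1}W_e(\epsilon^2\,\cdot)$. Define the jump process by
$$X^\epsilon_t=x+\epsilon\sum_ee\,N_e\Big(\int_0^tq_e(X^\epsilon_s)\,ds\Big).$$
This construction does not involve $L$.

Outside an event of probability $Ce^{-L}$, each $W_e$ satisfies (3), and
$$|\epsilon N_e(t/\epsilon^2)-t/\epsilon-W_e(t)|\le C\epsilon L\qquad\text{for }t\le\tau\sup r_e.$$
Suppose also that $\sup_{t\le\tau}|X^\epsilon_t|\le\Lambda\sqrt L$, and put $D=\sup_{t\le\tau}|X^\epsilon_t-Y_t|$. The times $\int_0^tr_e(X^\epsilon)\,ds$ and $\int_0^tr_e(Y)\,ds$ differ by at most $C\epsilon D$. By (11) and (3),
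$$|X^\epsilon_t-Y_t|\le C\int_0^t|X^\epsilon_s-Y_s|\,ds+C\epsilon L+C\sqrt{L(\epsilon D+\epsilon^2)}.$$
Gronwall's inequality gives $D\le C\epsilon L+C\sqrt{\epsilon LD}$, hence $D\le C\epsilon L$. In particular $|Y|<\Lambda'\sqrt L$ on $[0,\tau]$, for a constant $\Lambda'$.

Finally, stop the martingale $\sum_ee\int(\sqrt{r_e(Y)}-2^{-1/2})\,dB_e$ when $|Y|$ reaches $\Lambda'\sqrt L$. Its quadratic variation up to time $\tau$ is at most $C\epsilon^2L$. Its supremum is therefore at most $C\epsilon L$, outside an event of probability $Ce^{-L}$. Gronwall's inequality then gives $\sup_{t\le\tau}|Y_t-X_t|\le C\epsilon L$. ∎

## 6. Limiting Cases over Long Runs

We take the Metropolis case first, since the conditional-Gibbs case follows from it by a change of time.

### 6.1. Metropolis Style

**THEOREM 5.** *Let $E$ be admissible, and let $X^\epsilon$ be the Metropolis process or any other balanced process. For each $\epsilon\le1/3$ there is a coupling with the Langevin diffusion (2) such that, for all $T\ge1$ and $u\ge0$,*
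$$\mathbb P\Big(\sup_{t\le T}|X^\epsilon_t-X_t|>C\epsilon\big(\log(T/\epsilon)+u\big)\Big)\le e^{-u}. \tag{12}$$

*Proof.* Choose $\tau\ge1$ so that the factor $Ce^{-c\tau}$ in Theorem 4 is at most $1/2$. Suppose the processes have been constructed up to time $n\tau$, where they equal $(z,x)$.

For the next block, draw diffusions $\hat X$ and $X$, started from $z$ and $x$, using Theorem 4. Then draw $X^\epsilon$ from its conditional law given $\hat X$ under the coupling of Lemma 6 started at $z$. Given the past, $X^\epsilon$ and $X$ have the correct laws on this block. Iteration therefore defines a coupling on $[0,\infty)$.

Let $\xi_n$ be the supremum of $|X^\epsilon-\hat X|$ over the block, and put $D_n=|X^\epsilon_{n\tau}-X_{n\tau}|$. Almost surely,
$$D_0=0,\qquad D_{n+1}\le\tfrac12D_n+\xi_n,\qquad \sup_{[n\tau,(n+1)\tau]}|X^\epsilon-X|\le CD_n+\xi_n.$$
Hence $\sup_{t\le T}|X^\epsilon_t-X_t|\le C\max_{n\le T/\tau}\xi_n$.

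Put $L=\log((T+\tau)/\epsilon)+u+C_1$. If $L\le c_0\epsilon^{-2}$, Lemmas 5 and 6 bound this maximum by $C\epsilon L$, outside an event of probability $C(T+2)e^{-L}$. For a large constant $C_1$, that probability is at most $e^{-u}$.

If $L>c_0\epsilon^{-2}$, Lemma 5 alone bounds the error by $2\Lambda\sqrt L\le C\epsilon L$, outside an event of probability $2e^{-L}\le e^{-u}$. Since $L\le C(\log(T/\epsilon)+u)$, both cases give (12). ∎

### 6.2. Conditional-Gibbs Style

**THEOREM 6.** *Let $E$ be admissible. For each $\epsilon\le1/3$ there are a coupling of $G^\epsilon$ with the diffusion (1) and a random clock $\lambda$ with the following property. For all $T\ge1$ and $u\ge0$, with $L=\log(T/\epsilon)+u$ and with probability at least $1-e^{-u}$,*
$$\Delta_T(G^\epsilon,G,\lambda)\le C\epsilon L,\qquad \operatorname*{ess\,sup}_{t\le T}|\log\lambda'(t)|\le C\epsilon L^{3/2}.$$

*Proof.* Apply Theorem 5 to the energy $2E$, with $\gamma(s)=e^{s/2}$. The jump rates of $X^\epsilon$ are then $\pi(x+\epsilon e)/(2\epsilon^2\pi(x))$, and $X$ has generator $\frac12\Delta+\nabla E\cdot\nabla$. Multiplying both generators by $2\pi(x)$ gives those of $G^\epsilon$ and $G$. So we may define
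$$H_\epsilon(s)=\int_0^s\frac{dr}{2\pi(X^\epsilon_r)},\qquad H(s)=\int_0^s\frac{dr}{2\pi(X_r)},$$
$$G^\epsilon=X^\epsilon\circ H_\epsilon^{-1},\qquad G=X\circ H^{-1},\qquad \lambda=H\circ H_\epsilon^{-1}.$$

Put $s=H_\epsilon^{-1}(t)$, so that $s\le2\|\pi\|_\infty t$. Then $G^\epsilon_t-G_{\lambda(t)}=X^\epsilon_s-X_s$. For almost every $t$,
$$|\log\lambda'(t)|=|E(X^\epsilon_s)-E(X_s)|\le C(1+|X_s^\epsilon|+|X_s|)\,|X^\epsilon_s-X_s|.$$
Apply Theorem 5 and Lemma 5 up to time $\max(1,2\|\pi\|_\infty)T$, with $u+\log 3$ in place of $u$. ∎

**Remark:** Any $C^2$ energy agrees on a given ball with an admissible one, and a change of normalization only rescales time. By localization, Theorems 5 and 6 recover ordinary Skorohod convergence for every positive $C^2$ density whose limiting diffusion does not explode. In dimension one both diffusions are recurrent, so this includes Lanterman's convergence statements for $C^2$ densities.

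### 6.3. The Exact Horizon

The lower bound adapts the classical Erdős–Rényi (1970) obstruction to approximating a random walk by Brownian motion. Sooner or later the jump process makes a burst of steps that the diffusion cannot imitate.

**THEOREM 7.** *Let $E$ be admissible, and let $(Y^\epsilon,Y)$ be either $(X^\epsilon,X)$ or $(G^\epsilon,G)$. There is a $c>0$ such that*
$$\mathbb P\Big(\Delta_T(Y^\epsilon,Y,\lambda)\ge c\min\{\epsilon\log(T/\epsilon),1\}\Big)\longrightarrow1\qquad(\epsilon\to0),$$
*uniformly over $T\ge1$, all couplings, and all random clocks.*

*Proof.* By decreasing $T$, we may assume $L=\log(T/\epsilon)\le1/\epsilon$. Fix a small $a\in(0,1/2]$; the constants $c,C$ below do not depend on it. Put
$$k=\lceil aL\rceil,\qquad h=a^3\epsilon^2L,\qquad n=\lfloor T/h\rfloor,\qquad J=\lceil e^{L/(8d)}\rceil.$$
For small $\epsilon$ we have $k\le2aL$, $k\epsilon\le1$ and $n\ge e^L$.

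Call a window $[jh,(j+1)h]$ *eligible* if $|Y^\epsilon_{jh}-x_0|\le1$. Call it a *burst* if it is eligible and contains exactly $k$ jumps, all equal to $\epsilon e_1$. Within distance $2$ of $x_0$, all rates lie between $c\epsilon^{-2}$ and $C\epsilon^{-2}$. Given the past, an eligible window is thus a burst with probability at least
$$e^{-Ca^3L}\frac{(ca^3L)^k}{k!}\ge e^{-Ca^3L}(ca^2/2)^{2aL}\ge e^{-L/(16d)},$$
if $a$ is small.

With probability tending to one, at least $J$ of the first $n$ windows are eligible. There are two cases.

- Suppose $e^L\ge\epsilon^{-4d}$. The chain $(Y^\epsilon_{jh})_j$ has invariant law proportional to $\pi$, so its mean return time to $x_0$ is at most $C\epsilon^{-d}$. Markov's inequality bounds the probability of fewer than $J$ visits by $CJ\epsilon^{-d}e^{-L}\to0$.
- Otherwise $Jh\le\epsilon$ for small $\epsilon$. The drift and variance rate of $Y^\epsilon$ are bounded near $x_0$. By Doob's inequality, the process stays within distance $1$ of $x_0$ until time $\epsilon$ with probability $1-O(\epsilon)$.

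Since $Je^{-L/(16d)}\to\infty$, a burst occurs by time $T$ with probability tending to one.

Two further events have probability tending to one. First, $\sup_{t\le T}|Y^\epsilon_t|\le C\sqrt L$, by Lemma 5 and the time change in Theorem 6. Second, (3) holds for the Brownian motion whose time change is the martingale part of $Y\cdot e_1$. That time change has bounded speed. Each of these three events concerns only one of the two processes, so its probability does not depend on the coupling.

On their intersection, suppose $\Delta_T\le1$. Then $\lambda(T)\le Te^{C\sqrt L}\le e^{2L}$. During the burst, $Y\circ\lambda$ stays within distance $3$ of $x_0$, and $\lambda'\le C$. By (3), the first coordinate of $Y\circ\lambda$ changes by at most
$$Ch+C\sqrt{L(h+\epsilon^2)}\le C(a^{3/2}+L^{-1/2})\,\epsilon L\le\tfrac12a\epsilon L,$$
if we choose $a$ small and then $\epsilon$ small. The first coordinate of $Y^\epsilon$ changes by at least $a\epsilon L$. Hence $\Delta_T\ge a\epsilon L/4$. ∎

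Theorems 5–7 give the answer to our opening question.

**COROLLARY 1.** *Let $E$ be admissible and $T_\epsilon\ge1$. The following are equivalent as $\epsilon\to0$:*

(a) $\epsilon\log T_\epsilon\to0$.

(b) *For some couplings, $\sup_{t\le T_\epsilon}|X^\epsilon_t-X_t|\to0$ in probability.*

(c) *For some couplings and clocks, $\Delta_{T_\epsilon}(G^\epsilon,G,\lambda)\to0$ in probability.*

### 6.4. The Clock and the Tails

The bound (12) can fail for the conditional-Gibbs process if no clock is allowed. It can also fail for the Metropolis process if no tail condition is imposed.

**PROPOSITION 1.** *Let $d=1$ and $x_0=0$. In each case below there are a density and a sequence $\epsilon\to0$ along which every coupling of the jump process $Y^\epsilon$ with its diffusion $Y$ satisfies*
$$\mathbb P\Big(\sup_{t\le2\epsilon^{-20}}|Y^\epsilon_t-Y_t|>1\Big)>\epsilon^{20}. \tag{13}$$

(a) *The process is conditional-Gibbs, and $E$ is admissible.*

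(b) *The process is Metropolis, and $E\in C^2$ has bounded first and second derivatives.*

*Proof.* Let $\pi_0$ be standard normal in case (a), and proportional to $(1+x^2)^{-2}$ in case (b). From $x^3(1-x)^31_{[0,1]}$, subtract a function in $C_c^\infty(0,1)$ with the same integral. Add a small positive multiple of the result to $\pi_0$, obtaining a positive $C^2$ density $\pi_1$.

For $\epsilon=1/n$, put $Z_i=\epsilon\sum_k\pi_i(k\epsilon)$. Then $Z_i\to1$, and the Euler–Maclaurin formula gives
$$Z_1-Z_0\sim c\epsilon^4. \tag{14}$$
We show that, for each large $n$, one of $\pi_0,\pi_1$ satisfies (13).

*Mean hitting times.* The diffusion has generator $\pi^{-1}(wf')'$, with $w=\pi^2$ in (a) and $w=\pi/2$ in (b). From stationarity, its mean hitting time of $0$ is $\int\Pi^2/w<\infty$, where $\Pi(y)$ is the mass beyond $y$, away from $0$.

For the jump process, the positive half-line contributes $Z_i^{-1}\epsilon\sum_{y>0}\Pi_\epsilon(y)^2/w_\epsilon(y)$ to this mean. Here $\Pi_\epsilon(y)=\epsilon\sum_{z\ge y}\pi(z)$, and $w_\epsilon(y)$ is $\pi(y-\epsilon)\pi(y)$ in (a) and $\frac12\min\{\pi(y-\epsilon),\pi(y)\}$ in (b). For $y\ge2$, the ratio $\Pi_\epsilon^2/w_\epsilon$ is at most $(\epsilon+1/y)^2e^{-\epsilon y/2}$ in (a) and $Cy^{-2}$ in (b). The negative half-line is treated in the same way. So all these mean hitting times are bounded uniformly in $\epsilon$.

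*Long excursions.* Let $\sigma_a$ be the hitting time of $(-\infty,a]$. For the stationary diffusion, put $p(a,t)=\mathbb P(\sigma_a>t)$. For $a\ge1$ this is the same for both densities.

For large $t$ we have $p(3,t)\ge ct^{-3/2}$. In (a), choose $R>0$ with $\pi(R)=t^{-5/4}$. The mass beyond $R+1$ is $t^{-5/4-o(1)}$, and the drift and variance accumulated above $R$ in time $t$ both tend to zero. In (b), the mass beyond $4\sqrt t$ is at least $ct^{-3/2}$, and the drift at $x>0$ is at least $-2/x$. A path starting beyond $4\sqrt t$ stays above $\sqrt t$ until time $t$ whenever $\inf_{s\le t}W_s>-\sqrt t$.

Let $\xi$ be the passage time from $3$ to $1$. Kac's moment formula gives $\mathbb E\xi^2\le2(\int_1^3w^{-1})\,\mathbb E\sigma_1<\infty$. Given the path up to $\sigma_3$, the difference $\sigma_1-\sigma_3$ is stochastically dominated by $\xi$. Hence
$$\int_{t_0}^{2t_0}[p(1,t)-p(3,t)]\,dt\le\frac{\mathbb E[(\sigma_1-\sigma_3)\sigma_1]}{t_0}\le\frac{\mathbb E\xi\,\mathbb E\sigma_3+\mathbb E\xi^2}{t_0}.$$
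Taking $t_0=\epsilon^{-10}$, we find $t\in[t_0,2t_0]$ with
$$p(1,t)-p(3,t)\le C\epsilon^{20},\qquad p(3,t)\ge c\epsilon^{15}. \tag{15}$$

*Comparison.* Let $p_i^\epsilon$ be the stationary probability that $\sigma_2>t$ for the jump process with density $\pi_i$. The densities agree on $[1,\infty)$, so $Z_0p_0^\epsilon=Z_1p_1^\epsilon$.

Let $S_a$ be the fraction of times $s\in[0,\epsilon^{-20}]$ for which a path exceeds $a$ throughout $[s,s+t]$. Shifting a stationary path to its first visit to $0$ changes the mean of $S_a$ by $O(\epsilon^{20})$, by the hitting-time bounds. Off the event in (13),
$$S_3(Y)\le S_2(Y^\epsilon)\le S_1(Y).$$
Suppose that, for both densities, some coupling violates (13). Taking means and using (15) gives $p_i^\epsilon=p(3,t)(1+O(\epsilon^5))$ for $i=0,1$. Thus $Z_1/Z_0=1+O(\epsilon^5)$, which contradicts (14) for large $n$. ∎

## 7. Conclusions

For admissible energies in any dimension, however many modes they have, this paper made two contributions:

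1. Section 4 coupled Langevin diffusions so that their entire paths contract almost surely. This prevents discretization errors from accumulating.
2. Section 6 extended Lanterman's two limit theorems from bounded runs to runs of length $e^{o(1/\epsilon)}$, in the uniform distance for the Metropolis process and in the weighted distance $\Delta_T$ for the conditional-Gibbs process. On such runs the optimal error has exact order $\epsilon\log(T/\epsilon)$, and on longer runs convergence fails.

Our constants are not explicit, and we have not tracked their dependence on the dimension or the barrier heights. One gap also remains for the conditional-Gibbs process. If the weight is removed from Definition 4, Theorem 6 gives convergence when $\log T_\epsilon=o(\epsilon^{-2/3})$, while Theorem 7 shows that $\log T_\epsilon=o(\epsilon^{-1})$ is necessary. We do not determine the exact horizon for that unweighted distance.

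## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bismut, J.-M. (1984). *Large Deviations and the Malliavin Calculus*. Birkhäuser.

Bobkov, S. G. and Houdré, C. (1997). Isoperimetric constants for product probability measures. *Ann. Probab.* 25, 184–205.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Choi, M. C. H. (2019). Universality of the Langevin diffusion as scaling limit of a family of Metropolis–Hastings processes I: fixed dimension. arXiv:1907.10318.

Eberle, A. (2011). Reflection coupling and Wasserstein contractivity without convexity. *C. R. Math.* 349, 1101–1104.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23, 103–111.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

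Gelfand, S. B. and Mitter, S. K. (1991). Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions. *J. Optim. Theory Appl.* 68, 483–498.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. *Stochastic Process. Appl.* 6, 223–240.

Kuwada, K. (2010). Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* 258, 3758–3774.

Lanterman, A. D. (2004). Inference via continuous-time jump processes, with application to shapes on the lattice. Manuscript.

Livingstone, S., Vasdekis, G. and Zanella, G. (2025). Foundations of locally-balanced Markov processes. arXiv:2504.13322.

Monmarché, P. (2023). Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity. *Ann. H. Lebesgue* 6, 941–973.

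Monmarché, P. (2026). Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

Prodhomme, A. (2020). Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41, 14–24.

*Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity*. Preprint, arXiv:2612.47142.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* 115, 852–865.
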